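\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath,enumerate}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title[The Worst-Case Business Cycle]{The Worst-Case Business Cycle in a Regime Switching Growth Model with Risk Sensitive Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Euler equation in the risk sensitive regime switching growth model of Goswami, Rana and Siu holds under a worst-case measure. We ask which sequence of regimes this measure predicts. We answer the question for two regimes whose production functions cross once, in the limit of large risk sensitivity. The worst-case law converges, and its limit does not depend on the true transition probabilities. In the long run the limiting regime sequence is constant, or runs through a balanced cycle, or is a Markov concatenation of two fixed words whose frequencies are Farey neighbours. It is never Sturmian. The length $q$ of the cycle, or of the shorter word, satisfies $\sum_{k=1}^{q-2}(q-1-k)\beta^k\le R$, where $\beta$ is the discount factor and $R$ is close to one when consumption fluctuates little. This bound is sharp as $R\to1$. For power utility and Cobb--Douglas production with nearby exponents, the cycles that occur are generically those whose frequencies are Farey fractions of an explicit order. If $\beta\ge\sqrt2-1$ they are $10$, $100$ and $110$.
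\end{abstract}

\maketitle

\noindent{\bf Key words:} Regime switching models, Growth models, Risk sensitive preferences, Worst-case measure, Balanced words, Discount factor restrictions\\
{\bf AMSC:} 91B62, 90C40, 91A15, 37E05, 68R15

\section{Introduction}

\noindent The stochastic growth model of \cite{bm} was extended to risk sensitive preferences in \cite{bj}, and further to a Markov switching technology by Goswami, Rana and Siu \cite{grs}. In these models the Euler equation holds under a tilted measure, which favours the states of low continuation value. This is the worst-case measure of robust control \cite{hs}, and it can be read as the forecast on which the agent acts. In this paper we ask what that forecast says about the business cycle. Which sequence of regimes does a very risk sensitive agent fear?

If one regime is less productive at every level of investment, the agent simply fears that it will last for ever. The parametric model of \cite[Section 7]{grs} is different. Its production functions $zy^{\omega(\theta)}$ cross at $y=1$, and the computations reported there show that the order of the value functions reverses as income grows. Moreover, the regime is observed before investment is chosen. These two features create a feedback. The regime with the larger exponent is the worse one for a poor agent, but it encourages accumulation. The other regime is the worse one for a rich agent, but it encourages consumption. Thus each regime may lead the economy to a region where it is no longer the worst.

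We study two regimes with general concave production functions that cross once, and a general utility function. As the risk sensitivity tends to infinity, the worst-case regime becomes a threshold function of income. At the threshold itself a coin is tossed, and its bias is fixed by the Euler equation. We then show that there are only three kinds of long run behaviour. One regime may become permanent. The regimes may follow a cycle in which they are spread as evenly as possible. Or the regime sequence may be built from two fixed finite words, which succeed each other according to a two-state Markov chain. In the last case the worst-case model is again a regime switching model, but its two states are whole episodes, and they are never positively autocorrelated, however persistent the true regimes are. The stationary distributions of the worst-case chain at finite risk sensitivity converge to that of the limit.

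Next we bound the length of the cycle, or of the shorter word, in terms of the discount factor. For the Cobb--Douglas model of \cite{grs} with nearby exponents we determine which cycles occur, and deduce that the bound is sharp for small fluctuations. Restrictions of this type go back to \cite{so}, and \cite{mi,ny} found the exact one for period three in deterministic concave programs. Those results concern a continuous policy function and do not apply to the discontinuous worst-case dynamics studied here.

Worst-case laws have been examined in several other settings. Robust growth with hidden jumps in the growth rate is treated in \cite{chsw}, persistent growth risk emerges as a worst case in \cite{bd}, and worst-case distributions are estimated in \cite{ch}. The recent paper \cite{msw} develops stationary equilibrium and comparative statics, including for large risk sensitivity, when income is stochastically monotone. We know of no earlier description of the worst-case regime sequence when the ranking of the regimes depends on the agent's own saving.

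Several of our tools are borrowed. That maxmin preferences create a kink at which the agent stays put is familiar from \cite{dw}. Balanced sequences solve many extremal problems; see, for example, \cite{ha,ms,ds}. They also code the orbits of contracting interval maps with one gap \cite{ke,gak}, and our induction on pairs of words is adapted from that theory and from \cite{ra}. In those settings one typically finds all rational frequencies, together with aperiodic balanced (Sturmian) sequences, arranged in a devil's staircase. The outcome here is different. In a suitable coordinate the kink opens a hole of positive length, which cuts the Farey tree off at a finite level. The long cycles and the Sturmian sequences are replaced by randomization.

The paper is organized as follows. Section 2 presents the model, and Section 3 identifies the limit of the worst-case measure. Its long run behaviour is classified in Section 4. The discount factor restriction is proved in Section 5, and the parametric model is treated in Section 6. Section 7 lists some questions that remain open. Two elementary lemmas are placed in the Appendix.

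\section{The Growth Model and its Worst-Case Measure}

\noindent Let $\cS=\{0,1\}$. At time $k\ge0$ the agent observes the income $x_k$ and the regime $\theta_k\in\cS$, invests $y_k\in[0,x_k]$ and consumes the rest. The next income is $x_{k+1}=f(\theta_k,y_k,\xi_k)$. The regimes form a Markov chain with transition matrix $(p_{\theta\theta'})$. The shocks $\xi_k$ are i.i.d.\ with law $\nu$ and are independent of the regimes. The utility function is $u$, the discount factor is $\beta\in(0,1)$ and the risk sensitivity is $\gamma>0$. Write $f'=\partial f/\partial y$. The following assumptions hold throughout.
\begin{enumerate}
\item[(D)] Every $p_{\theta\theta'}$ is positive, and the support $Z$ of $\nu$ is a compact subset of $(0,\infty)$. We put $\zeta:=\min Z$ and $f_\theta(y):=f(\theta,y,\zeta)$.
\item[(U)] The function $u$ is continuous, strictly increasing and strictly concave on $[0,\infty)$, and continuously differentiable on $(0,\infty)$. Also $u(0)=0$, $u'(0+)=\infty$ and $u'(\infty)=0$.
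\item[(F1)] For each $\theta$, $f$ is continuous on $[0,\infty)\times Z$ and $f'$ is continuous on $(0,\infty)\times Z$. Each $f(\theta,\cdot,z)$ is strictly increasing and strictly concave, with $f(\theta,0,z)=0$, $f'(\theta,0+,z)=\infty$ and $f'(\theta,\infty,z)<1$.
\item[(F2)] $f(\theta,y,z)>f_\theta(y)$ whenever $y>0$ and $z>\zeta$.
\item[(F3)] There is $\hat y>0$ such that $f_1<f_0$ on $(0,\hat y)$, $f_1>f_0$ on $(\hat y,\infty)$, and
$$\delta:=\ln\big(f_1'(\hat y)/f_0'(\hat y)\big)>0.$$
\end{enumerate}

\begin{rmk}
The functions $u(c)=c^\sigma$ and $f(\theta,y,z)=zy^{\omega_\theta}$ of \cite[Section 7]{grs}, with $0<\sigma<1$ and $0<\omega_0<\omega_1<1$, satisfy (U) and (F1)--(F3). Here $\hat y=1$ and $\delta=\ln(\omega_1/\omega_0)$.
\end{rmk}

By (F1) and the compactness of $Z$, there are $0<\underline x<\hat y<\bar x$ and $\rho<1$ such that, for all $\theta\in\cS$ and $z\in Z$,
\begin{equation}\label{bounds}
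\beta f'(\theta,y,z)\ge2\quad\text{for }0<y\le\underline x,\qquad f(\theta,y,z)\le\rho y\quad\text{for }y\ge\bar x.
\end{equation}
The number $\bar x$ may be taken as large as we wish. The growth conditions of \cite{grs} hold with the weight $w(x,\theta)=d+x$ for a large constant $d$. We may therefore use the following result.

\begin{thm}[{\cite[Theorems 4.1 and 5.1, Lemma 5.3]{grs}}]\label{known}
The value function $V^\gamma$ is continuous and satisfies
\begin{equation}\label{bellman}
V^\gamma(x,\theta)=\max_{y\in[0,x]}\Big(u(x-y)-\frac\beta\gamma\ln\sum_{\theta'\in\cS}p_{\theta\theta'}\int_Ze^{-\gamma V^\gamma(f(\theta,y,z),\theta')}\nu(dz)\Big).
\end{equation}
The maximizer $\phi^\gamma(x,\theta)$ is unique, is continuous and non-decreasing in $x$, and lies in $(0,x)$ for $x>0$. Put $c^\gamma(x,\theta)=x-\phi^\gamma(x,\theta)$. For $x>0$ and $y=\phi^\gamma(x,\theta)$, let $\nu^\gamma_{x,\theta}$ be the probability measure on $Z\times\cS$ proportional to $p_{\theta\theta'}e^{-\gamma V^\gamma(f(\theta,y,z),\theta')}\nu(dz)$. Then
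\begin{equation}\label{euler}
u'(c^\gamma(x,\theta))=\beta\int_{Z\times\cS}u'\big(c^\gamma(f(\theta,y,z),\theta')\big)\,f'(\theta,y,z)\,\nu^\gamma_{x,\theta}(dz,d\theta').
\end{equation}
\end{thm}

The \emph{worst-case chain} is the Markov chain on $E:=(0,\infty)\times\cS$ which moves from $(x,\theta)$ to $(f(\theta,\phi^\gamma(x,\theta),z),\theta')$, where $(z,\theta')$ has law $\nu^\gamma_{x,\theta}$. Its kernel $Q_\gamma$ is Feller by Theorem \ref{known}. Our aim is to describe this chain for large $\gamma$.

\section{The Limit of the Worst-Case Measure}

\noindent The formal limit of \eqref{bellman} is
\begin{equation}\label{maxmin}
V_\theta(x)=\max_{y\in[0,x]}\big(u(x-y)+\beta W(f_\theta(y))\big),\qquad W:=\min(V_0,V_1).
\end{equation}
The right side defines a $\beta$-contraction $L_\infty$ on $C([0,\bar x]\times\cS)$. It preserves the closed class of functions that are concave and non-decreasing in $x$ and vanish at $x=0$. The fixed points for different values of $\bar x$ agree by uniqueness. Hence \eqref{maxmin} has a unique continuous solution on $[0,\infty)$, and the solution has these three properties. Let $\phi_\theta(x)$ be the maximizer, which is unique by Lemma \ref{basic} below, and put
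$$c_\theta(x):=x-\phi_\theta(x),\qquad T_\theta x:=f_\theta(\phi_\theta(x)).$$
We first show that the order of the two value functions reverses exactly once.

\begin{thm}\label{threshold}
There is $x^*>\hat y$ such that $V_1<V_0$ on $(0,x^*)$ and $V_1>V_0$ on $(x^*,\infty)$. Moreover,
$$\phi_0(x^*)\le\hat y\le\phi_1(x^*),\qquad V_1'(x^*)>V_0'(x^*),\qquad T_0x^*<T_1x^*.$$
\end{thm}

The proof uses the following routine facts, in which $\partial W$ is the superdifferential of $W$.

\begin{lem}\label{basic}
The function $V_\theta$ is strictly increasing and strictly concave. The maximizer $\phi_\theta$ is unique, continuous and non-decreasing. For $x>0$ we have $0<\phi_\theta(x)<x$, and $V_\theta$ is differentiable at $x$ with
\begin{equation}\label{foc}
V_\theta'(x)=u'(c_\theta(x))\in\beta f_\theta'(\phi_\theta(x))\,\partial W(T_\theta x).
\end{equation}
Finally, $V_\theta'(0+)=\infty$, $V_\theta'(\infty)=0$ and $\phi_\theta(\infty)=\infty$.
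\end{lem}

\begin{proof}
Since $u$ is strictly increasing, so are $V_\theta$ and $W$. Therefore $(c,y)\mapsto u(c)+\beta W(f_\theta(y))$ is strictly concave. This gives the strict concavity of $V_\theta$ and the uniqueness, hence continuity, of $\phi_\theta$. The choice $y=x$ is not optimal because $u'(0+)=\infty$. The choice $y=0$ is not optimal because $W(f_\theta(y))/y\ge u(f_\theta(y))/y\to\infty$ as $y\downarrow0$. The inclusion in \eqref{foc} is thus the first order condition. The equality is the envelope argument of \cite{bs}: the concave function $V_\theta$ is touched from below at $x$ by the differentiable function $u(\cdot-\phi_\theta(x))+\beta W(T_\theta x)$.

Suppose that $x<x'$ and $\phi_\theta(x)>\phi_\theta(x')$. Then $u'(c_\theta(x))>u'(c_\theta(x'))$, whereas \eqref{foc} and the concavity of $W\circ f_\theta$ give the opposite inequality. So $\phi_\theta$ is non-decreasing. Next, $V_\theta'(x)\ge u'(x)$ gives $V_\theta'(0+)=\infty$. For $x\ge\bar x$ we have $V_\theta(x)\le u(x)+\beta V_\theta(x)$. Hence $V_\theta(x)/x\to0$ and $V_\theta'(\infty)=0$. By \eqref{foc} this is impossible if $\phi_\theta$ is bounded.
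\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
Let $D=V_1-V_0$ on $(0,\infty)$. If $\phi_0(x)>\hat y$, the same investment yields more in regime $1$, so $D(x)>0$. Likewise $D(x)<0$ if $\phi_1(x)<\hat y$. Thus $D$ is negative on $(0,\hat y]$ and positive for large $x$, and $\phi_0\le\hat y\le\phi_1$ at every zero of $D$. By \eqref{foc}, $D'$ has the sign of $\phi_1-\phi_0$.

Suppose that $D'$ vanishes at every zero of $D$. Then $W$ is differentiable on $(0,\infty)$. At a zero we have $\phi_0=\phi_1=\hat y$, so \eqref{foc} gives $f_0'(\hat y)=f_1'(\hat y)$, contrary to (F3). Hence there is a zero $x^*$ with $D'(x^*)>0$.

If there were another zero, the monotonicity of the policies would give $\phi_0\le\hat y\le\phi_1$ on the whole interval between the two. Then $D'\ge0$ on that interval and $D'>0$ near $x^*$, which is impossible. Finally, $D'(x^*)>0$ means $c_1(x^*)<c_0(x^*)$. Since $V_0(x^*)=V_1(x^*)$, it follows that $W(T_1x^*)>W(T_0x^*)$.
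\end{proof}

It is convenient to use the logarithm of the marginal value as a coordinate. For $(x,\theta)\in E$ let
$$\ell(x,\theta):=-\ln V_\theta'(x),\qquad\hat\ell(x,\theta):=\ell(x,\theta)+\ln\big(\beta f_\theta'(\phi_\theta(x))\big).$$
Put $\ell^-:=\ell(x^*,1)$, $\ell^+:=\ell(x^*,0)$ and
$$H:=(\ell^-,\ell^+),\qquad h:=\ell^+-\ell^->0.$$
We call $H$ the \emph{hole}. For $\ell\in\mathbb R$ let $X(\ell)$ be the unique $x>0$ with $e^{-\ell}\in\partial W(x)$. The function $X$ is continuous, equals $x^*$ on $\bar H$, and is strictly increasing on each side of $H$. Condition \eqref{foc} becomes
\begin{equation}\label{TX}
T_\theta x=X(\hat\ell(x,\theta)).
\end{equation}
Let $\alpha(\ell)=1$ for $\ell\le\ell^-$ and $\alpha(\ell)=0$ for $\ell\ge\ell^+$. For $\ell\in H$ define $\alpha(\ell)\in(0,1)$ by
\begin{equation}\label{coin}
e^{-\ell}=\alpha(\ell)e^{-\ell^-}+(1-\alpha(\ell))e^{-\ell^+}.
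\end{equation}
The function $\alpha$ is continuous and non-increasing. Let $Q_\infty$ be the Feller kernel on $E$ which moves $(x,\theta)$ to $(T_\theta x,1)$ with probability $\alpha(\hat\ell(x,\theta))$, and otherwise to $(T_\theta x,0)$. So the new regime is $1$ if the new income is below $x^*$, and $0$ if it is above. This kernel does not depend on $(p_{\theta\theta'})$, and it depends on $\nu$ only through $\zeta$.

\begin{thm}\label{limit}
As $\gamma\to\infty$, $V^\gamma(\cdot,\theta)\to V_\theta$ uniformly on bounded sets. If $\gamma_n\to\infty$ and $x_n\to x>0$, then $\phi^{\gamma_n}(x_n,\theta)\to\phi_\theta(x)$ and $Q_{\gamma_n}((x_n,\theta),\cdot)\to Q_\infty((x,\theta),\cdot)$ weakly. Consequently the finite dimensional distributions of the worst-case chain converge weakly whenever its initial distribution does.
\end{thm}

\begin{proof}
Let $L_\gamma$ be the operator on the right side of \eqref{bellman}. It is monotone and maps $v+a$ to $L_\gamma v+\beta a$ for constant $a$, so it is a $\beta$-contraction on $C([0,\bar x]\times\cS)$. Hence $(1-\beta)\|V^\gamma-V\|\le\|L_\gamma V-L_\infty V\|$ in the supremum norm. Put $Z_\varepsilon=Z\cap[\zeta,\zeta+\varepsilon]$ and $\underline p=\min p_{\theta\theta'}$. Then
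$$W(f_\theta(y))\le-\frac1\gamma\ln\sum_{\theta'}p_{\theta\theta'}\int_Ze^{-\gamma V_{\theta'}(f(\theta,y,z))}\nu(dz)\le\max_{z\in Z_\varepsilon}W(f(\theta,y,z))-\frac{\ln(\underline p\,\nu(Z_\varepsilon))}\gamma.$$
Letting $\gamma\to\infty$ and then $\varepsilon\to0$, we obtain $\|V^\gamma-V\|\to0$ by uniform continuity. The maximand in \eqref{bellman} therefore converges uniformly to the one in \eqref{maxmin}. As the latter has a unique maximizer, $y_n:=\phi^{\gamma_n}(x_n,\theta)$ tends to $y:=\phi_\theta(x)$. In particular $u'(c^\gamma(\cdot,\theta'))\to V_{\theta'}'$ locally uniformly on $(0,\infty)$.

Let $\bar\nu$ be a weak limit point of the measures $\nu^{\gamma_n}_{x_n,\theta}$ on the compact set $Z\times\cS$. The functions $V^{\gamma_n}(f(\theta,y_n,z),\theta')$ converge uniformly to $g(z,\theta'):=V_{\theta'}(f(\theta,y,z))$. Once they are within $\varepsilon$ of $g$, the set $\{g>\min g+4\varepsilon\}$ has mass at most
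$$e^{-\gamma_n\varepsilon}\big/(\nu\otimes p_{\theta\cdot})\{g<\min g+\varepsilon\},$$
and the denominator is positive. So $\bar\nu$ is carried by the minimizers of $g$. By (F2) these are the points $(\zeta,\theta')$ with $V_{\theta'}(T_\theta x)=W(T_\theta x)$. If $T_\theta x\ne x^*$, this determines $\bar\nu$. If $T_\theta x=x^*$, let $a=\bar\nu\{\theta'=1\}$ and pass to the limit in \eqref{euler}, whose integrand converges uniformly. We get
$$V_\theta'(x)=\beta f_\theta'(y)\big(aV_1'(x^*)+(1-a)V_0'(x^*)\big),$$
so $a=\alpha(\hat\ell(x,\theta))$ by \eqref{coin}. This proves the convergence of the kernels. Since it holds along every sequence $x_n\to x$, the last assertion follows by induction on the number of steps.
\end{proof}

\section{Worst-Case Cycles and Stationary Distributions}

\noindent For a finite word $A$ in the letters $0$ and $1$, let $|A|$ be its length and $r(A)$ its proportion of ones. Call $(A,B)$ a \emph{Farey pair} if it is obtained from $(1,0)$ by finitely many of the moves
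$$(A,B)\to(AB,B),\qquad(A,B)\to(A,BA).$$
By Lemma \ref{farey}, $r(B)<r(A)$ are Farey neighbours, and the pair is determined by $r(AB)$. These pairs are the mirror images of the standard pairs of \cite[Section 2.2]{lo}. The sequence $ABABAB\cdots$ is therefore \emph{balanced}: the numbers of ones in any two stretches of equal length differ by at most one. The main result of the paper is the following.

\begin{thm}\label{main}
Exactly one of the following statements holds for the chain with kernel $Q_\infty$, and it holds almost surely from every initial state.
\begin{itemize}
\item[(a)] \emph{(Permanent case.)} For some $i\in\cS$ the regime is eventually equal to $i$. Income converges to $f_i(\bar y)$, where $\beta f_i'(\bar y)=1$.
\item[(b)] \emph{(Periodic case.)} For some Farey pair $(A,B)$ the regime sequence ends in $ABABAB\cdots$. The state approaches a cycle of length $|AB|$, which does not depend on the initial state.
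\item[(c)] \emph{(Random case.)} For some Farey pair $(A,B)\ne(1,0)$ the regime sequence is eventually a concatenation of blocks $A$ and $B$, each leading from income $x^*$ back to income $x^*$. The blocks form a Markov chain with
$$0<\mathbb P(A\mid A)\le\mathbb P(A\mid B)<1.$$
\end{itemize}
In each case $Q_\infty$ has a unique stationary distribution $\pi$ on $E$, and $\pi$ has finite support. For all large $\gamma$ the kernel $Q_\gamma$ has a stationary distribution on $E$, and any choice of these converges weakly to $\pi$ as $\gamma\to\infty$.
\end{thm}

We call $r^*:=\pi\{\theta=1\}$ the \emph{worst-case frequency}. It is $0$ or $1$ in case (a), equals $r(AB)$ in case (b), and lies strictly between $r(B)$ and $r(A)$ in case (c).

Before the proof we reduce the chain to a map of the line. After one step the chain stays in the set $\{(x,1):x\le x^*\}\cup\{(x,0):x\ge x^*\}$. The coordinate $\ell$ identifies the two parts of this set with
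$$E_1:=(-\infty,\ell^-]\qquad\text{and}\qquad E_0:=[\ell^+,\infty).$$
A point $\ell\in E_i$ has income $X(\ell)$ and regime $i$. Put $F(\ell):=\hat\ell(X(\ell),i)$, a continuous function on each $E_i$. By \eqref{TX} the chain moves from $\ell$ to $F(\ell)$ if $F(\ell)\notin H$. If $F(\ell)\in H$, it moves to $\ell^-$ with probability $\alpha(F(\ell))$, and otherwise to $\ell^+$.

\begin{lem}\label{F}
\begin{enumerate}[(i)]
\item If $\ell<\ell'$ lie in the same $E_i$, then $0<F(\ell')-F(\ell)\le\ell'-\ell$. Equality on the right is possible only if both images lie in $\bar H$.
\item $F(\ell^+)<F(\ell^-)$, and these two points are not both in $\bar H$.
\item $F(\ell^-)-\ell^-\le\ln(\beta f_1'(\hat y))$ and $F(\ell^+)-\ell^+\ge\ln(\beta f_0'(\hat y))$. Hence $F(\ell^-)-F(\ell^+)+h\le\delta$.
\item $F(\ell)-\ell$ is positive near $-\infty$ and negative near $+\infty$.
\end{enumerate}
\end{lem}

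\begin{proof}
Let $y\le y'$ be the investments at $\ell$ and $\ell'$. If $y<y'$, then $X(F(\ell))=f_i(y)<f_i(y')=X(F(\ell'))$ and $f_i'(y')<f_i'(y)$, which gives both inequalities strictly. If $y=y'$, then $F(\ell')-F(\ell)=\ell'-\ell$. In that case $X$ takes the same value at the two distinct images, so both lie in $\bar H$. This proves (i). Parts (ii) and (iii) follow from Theorem \ref{threshold} and \eqref{TX}. Part (iv) follows from (F1), because $\phi_1(0+)=0$ and $\phi_0(\infty)=\infty$.
\end{proof}

Say that $\ell$ \emph{follows} a word $A=i_0\cdots i_{n-1}$ if $F^k(\ell)\in E_{i_k}$ for $0\le k<n$, and then write $F_A(\ell):=F^n(\ell)$. By Lemma \ref{F}(i), $F_A$ is strictly increasing and $1$-Lipschitz on the set of such points. If $\ell^-$ follows $A$ and $\ell^+$ follows $B$, put
$$s:=F_A(\ell^-),\quad t:=F_B(\ell^+),\quad J_1:=[\min(t,\ell^-),\ell^-],\quad J_0:=[\ell^+,\max(s,\ell^+)],\quad J:=J_1\cup J_0.$$
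Such a pair $(A,B)$ is \emph{admissible} if $s>\ell^-$, $t<\ell^+$, $t\le s$, every point of $J_1$ follows $A$, and every point of $J_0$ follows $B$. An admissible pair is \emph{wide} if $t\le\ell^-$ and $s\ge\ell^+$.

For an admissible pair, the Lipschitz property gives $\ell<F_A(\ell)\le s$ on $J_1$ and $t\le F_B(\ell)<\ell$ on $J_0$. Thus the chain started in $J$ reads $A$ or $B$ and is then in $J$ again.

\begin{lem}\label{step}
Let $(A,B)$ be admissible.
\begin{enumerate}[(i)]
\item If the pair is wide, then $F_A(t)-F_B(s)\ge h$. The inequality is strict if $t<\ell^-$ and $s>\ell^+$.
\item If $s\ge\ell^+$ and $F_B(s)>\ell^-$, then $(AB,B)$ is admissible. The number $t$ is unchanged, and $s$ is replaced by $F_B(s)\le s-(\ell^+-t)$.
\item If $t\le\ell^-$ and $F_A(t)<\ell^+$, then $(A,BA)$ is admissible. The number $s$ is unchanged, and $t$ is replaced by $F_A(t)\ge t+(s-\ell^-)$.
\end{enumerate}
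In (ii) and (iii) the chain passes from the old set $J$ into the new one in at most $|AB|$ steps.
\end{lem}

\begin{proof}
For (i), add the Lipschitz bounds $s-F_A(t)\le\ell^--t$ and $F_B(s)-t\le s-\ell^+$. If $s>\ell^+$ and $t<\ell^-$, the second bound is strict, by Lemma \ref{F}(i) applied at the last letter of $B$.

For (ii), we claim that $F_A(J_1)\subset J_0$. If $t>\ell^-$, then $F_A(J_1)=\{s\}$. If $t\le\ell^-$, then $F_A(J_1)=[F_A(t),s]$, and $F_A(t)\ge F_B(s)+h>\ell^+$ by (i). This proves the claim, so all points of $J_1$ follow $AB$. Also $t\le F_B(s)\le s-(\ell^+-t)$. Hence the new $J_0$ lies in the old one, and the new pair is admissible. The set $J_1$ is unchanged and $F_B(J_0)=[t,F_B(s)]$, which gives the last assertion. Part (iii) is symmetric.
\end{proof}

\begin{lem}\label{compact}
The set $K:=[\underline x,\bar x]\times\cS$ is absorbing for $Q_\infty$. For all large $\gamma$ it is absorbing for $Q_\gamma$, and it carries every stationary distribution of $Q_\gamma$ on $E$.
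\end{lem}

\begin{proof}
Let $x=\underline x$, so that $x<\hat y<x^*$. By \eqref{bounds}, $\hat\ell(x,\theta)>\ell(x,\theta)$. Since $X$ is strictly increasing near $\ell(x,1)$, \eqref{TX} gives $T_1x>x$. If $\phi_0(x)\le\phi_1(x)$, then $\ell(x,0)\ge\ell(x,1)$, and $T_0x>x$ for the same reason. Otherwise $T_0x>f_0(\phi_1(x))>T_1x$ by (F3). Thus $T_\theta\underline x>\underline x$ for both regimes. By Theorem \ref{limit}, $f_\theta(\phi^\gamma(\underline x,\theta))>\underline x$ for large $\gamma$. The monotonicity of the policies and (F2) show that income never falls from $[\underline x,\infty)$ to below $\underline x$. With \eqref{bounds}, this makes $K$ absorbing.

It remains to show that the chain with kernel $Q_\gamma$ reaches $K$ almost surely. Above $\bar x$ income shrinks at least by the factor $\rho$ at each step. For $x_0<\underline x$, let $\tau$ be the first time at which $x_k\ge\underline x$, and let $M_k=u'(c^\gamma(x_k,\theta_k))$. On $\{\tau>k\}$ we have $M_k\ge u'(\underline x)$, and the conditional mean of $M_{k+1}$ is at most $M_k/2$ by \eqref{bounds} and \eqref{euler}. Therefore $u'(\underline x)\,\mathbb P(\tau>k)\le2^{-k}M_0$.
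\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
{\bf The permanent case.} Suppose that $F(\ell^-)\le\ell^-$. Then $F(E_1)\subset E_1$, and $F(\ell^+)<\ell^-$ by Lemma \ref{F}(ii). On $E_0$ we have $F(\ell)-\ell\le F(\ell^+)-\ell^+<-h$. So the chain reaches $E_1\cup\{\ell^+\}$, and then $E_1$, in finitely many steps. On $E_1$ the map $F$ is increasing. It strictly shrinks distances there, because $E_1\cap\bar H$ is a single point. It has a fixed point by Lemma \ref{F}(iv), and all orbits converge to this point monotonically. This is (a) with $i=1$. In the same way $F(\ell^+)\ge\ell^+$ gives (a) with $i=0$.

\medskip\noindent{\bf The induction.} Now suppose that $F(\ell^-)>\ell^-$ and $F(\ell^+)<\ell^+$. Then $(1,0)$ is admissible. On $E_1$ we have $\ell+(s-\ell^-)\le F(\ell)\le s$, and a symmetric bound holds on $E_0$. So the chain reaches $J$ in finitely many steps.

Apply parts (ii) and (iii) of Lemma \ref{step} for as long as possible. By part (i) they never apply together. Along this induction $s$ does not increase and $t$ does not decrease, so the wide pairs come first. Each move from a wide pair reduces $s-t$ by at least $h$, so there are finitely many wide pairs. If $t\in H$, only (ii) can be applied from then on, and each application lowers $s$ by at least the fixed amount $\ell^+-t>0$. The case $s\in H$ is symmetric. Hence the induction stops, at a Farey pair $(A,B)$ which we call \emph{terminal}. The chain reaches the corresponding set $J$ in finitely many steps.

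If $s\ge\ell^+$ and $t\in H$, then $F_B(s)\ge t>\ell^-$, so (ii) applies. Likewise (iii) applies if $t\le\ell^-$ and $s\in H$. Thus the terminal pair is either wide or has $s,t\in H$.

\medskip\noindent{\bf The periodic case.} If the terminal pair is wide, then
\begin{equation}\label{trap}
F_B(s)\le\ell^-\qquad\text{and}\qquad F_A(t)\ge\ell^+.
\end{equation}
So $F_A(J_1)\subset J_0$ and $F_B(J_0)\subset J_1$, and the chain reads $A$ and $B$ alternately. The increasing map $F_{AB}$ sends the compact interval $J_1$ into itself. It strictly shrinks distances, by Lemma \ref{F}(i) applied at its last step. Hence it has a unique fixed point, which attracts $J_1$. This is (b).

\medskip\noindent{\bf The random case.} If $s,t\in H$, then $J=\{\ell^-,\ell^+\}$, and $(A,B)\ne(1,0)$ by Lemma \ref{F}(ii). From $\ell^-$ the chain reads $A$ and then returns to $\ell^-$ with probability $\alpha(s)$. From $\ell^+$ it reads $B$ and then goes to $\ell^-$ with probability $\alpha(t)$. Since $t\le s$, we have $0<\alpha(s)\le\alpha(t)<1$. This is (c).

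\medskip\noindent{\bf Stationary distributions.} In each case we have found a finite closed communicating class, and its stationary law $\pi$ is the almost sure weak limit of the empirical distributions from every initial state. So $\pi$ is the only stationary distribution. The motion on this class is constant in (a), a non-trivial deterministic cycle in (b), and not deterministic in (c). Hence the cases exclude each other.

For large $\gamma$ the Feller kernel $Q_\gamma$ has a stationary distribution on the compact absorbing set $K$, and all its stationary distributions are carried by $K$. By Theorem \ref{limit}, $Q_\gamma g\to Q_\infty g$ uniformly on $K$ for each bounded continuous $g$. Every weak limit point of these distributions is therefore stationary for $Q_\infty$, and equals $\pi$.
\end{proof}

\section{A Discount Factor Restriction}

\noindent In this section we show that the induction stops early when the agent is patient. Define the \emph{base period} $q$ to be $1$ in the permanent case, $|AB|$ in the periodic case, and $\min(|A|,|B|)$ in the random case. Write $[n]_a:=1+a+\dots+a^{n-1}$ and
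$$P_q(\beta):=\beta\sum_{j=1}^{q-2}[j]_\beta=\sum_{k=1}^{q-2}(q-1-k)\beta^k.$$
For instance, $P_3(\beta)=\beta$, $P_4(\beta)=2\beta+\beta^2$ and $P_5(\beta)=3\beta+2\beta^2+\beta^3$.

\begin{thm}\label{discount}
Let $u$ be twice continuously differentiable on $(0,\infty)$ with $u''<0$. Consider the smallest interval containing all consumption levels that occur under $\pi$. Let $R$ be the ratio of the maximum to the minimum of $(u')^2/|u''|$ on this interval. Then
$$P_q(\beta)\le R.$$
If $u(c)=c^\sigma$, then $R\le\big(f_1'(\hat y)/f_0'(\hat y)\big)^{\sigma/(1-\sigma)}$.
\end{thm}

Since $P_4(\beta)>1$ exactly when $\beta>\sqrt2-1$, such a discount factor forces $q\le3$ whenever $R$ is close to one. The idea of the proof is that the agent is indifferent between the regimes at $x^*$. This limits the spread of continuation values, while a long base period needs room for many intervals as long as the hole.

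\begin{lem}\label{gaps}
Suppose that $q\ge3$. The points $a_k=F^k(\ell^-)$ and $b_k=F^k(\ell^+)$ are defined for $0\le k\le q$, and the following hold.
\begin{enumerate}[(i)]
\item $b_k-a_k\ge h$ for $2\le k\le q$.
\item The intervals $I_k=(a_k,b_k)$, $2\le k\le q-1$, are pairwise disjoint.
\item In the coordinate $\ell$, the convex hull $I_\pi$ of the support of $\pi$ contains $H$ and these intervals, and $I_\pi\subset I:=[b_1,a_1]$.
\end{enumerate}
\end{lem}

\begin{proof}
The pair $(1,0)$ is wide. Otherwise one of $s,t$ lies in $H$ from the start, the corresponding one-letter word is never changed, and $q=1$. Let $(A,B)$ be the last wide pair of the induction. We claim that $|AB|=q$. This is clear in the periodic case. In the random case suppose, by symmetry, that the next pair is $(AB,B)$. It has $s\in H$ and $t\le\ell^-$. So the terminal pair is $(AB,B(AB)^j)$ for some $j\ge1$, which proves the claim.

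By Lemma \ref{farey} we may write $AB=10C$ and $BA=01C$. As the pair is wide, $\ell^-$ follows $AB$ and $\ell^+$ follows $BA$. Hence $a_k$ and $b_k$ lie in the same $E_i$ for $2\le k<q$. Lemma \ref{step}(i) gives $b_q-a_q\ge h$, and (i) follows from Lemma \ref{F}(i) by backward induction.

The map $F$ sends $[b_1,\ell^-]$ onto $[b_2,a_1]$, and $[\ell^+,a_1]$ onto $[b_1,a_2]$. So it is an injection from $I\setminus H$ into $I\setminus I_2$. For $2\le k<q$ we have $I_k\subset I\setminus H$ and $I_k=F^{k-2}(I_2)$. If $I_j$ met $I_k$ for some $j<k$, then $I_2$ would meet $F^{k-j}(I_2)$ by injectivity, which is impossible. This proves (ii).

The chain is absorbed in $I\setminus H$, so $I_\pi\subset I$. Both regimes occur under $\pi$, so $H\subset I_\pi$. In the random case the support of $\pi$ contains $\ell^\pm$, hence also $a_1$ and $b_1$, and $I_\pi=I$. In the periodic case the cycle has a point $\ell\le\ell^-$ which follows $AB$ and a point $\ell'\ge\ell^+$ which follows $BA$. Then $F^k(\ell)\le a_k<b_k\le F^k(\ell')$ for $2\le k<q$, which proves (iii).
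\end{proof}

\begin{proof}[Proof of Theorem \ref{discount}]
Let $\psi(\ell):=u(c)$, where $u'(c)=e^{-\ell}$. Then $\psi'(\ell)=u'(c)^2/|u''(c)|$. Let $m$ and $M$ be the minimum and the maximum of $\psi'$ on $I_\pi$, so that $R=M/m$. For the first assertion we may assume $q\ge3$. The function $U:=W\circ X$ is non-decreasing, and \eqref{maxmin} gives
\begin{equation}\label{U}
U(\ell)=\psi(\ell)+\beta U(F(\ell)),\qquad\ell\notin H.
\end{equation}
Since $U(\ell^-)=U(\ell^+)$, it follows that
\begin{equation}\label{spread}
\beta\big(U(a_1)-U(b_1)\big)=\psi(\ell^+)-\psi(\ell^-)\le Mh.
\end{equation}
Put $\Delta_k=U(b_k)-U(a_k)$. By \eqref{U} and Lemma \ref{gaps}, $\Delta_q\ge0$ and $\Delta_k\ge mh+\beta\Delta_{k+1}$ for $2\le k<q$. Thus $\Delta_k\ge mh\,[q-k]_\beta$. The $I_k$ are disjoint subintervals of $[b_1,a_1]$, so \eqref{spread} yields
$$mh\,P_q(\beta)\le\beta\sum_{k=2}^{q-1}\Delta_k\le\beta\big(U(a_1)-U(b_1)\big)\le Mh.$$

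For power utility, $\psi'(\ell)$ is proportional to $e^{\sigma\ell/(1-\sigma)}$. It therefore suffices to show that $I_\pi$ has length at most $\delta$. This is trivial in the permanent case. Otherwise the set $J\cup H$ of the pair $(1,0)$ contains $I_\pi$ and is the interval
\begin{equation}\label{range}
[F(\ell^+),F(\ell^-)]\cup\bar H.
\end{equation}
Its length is at most $\delta$ by Lemma \ref{F}(iii).
\end{proof}

\section{Cobb--Douglas Production and Power Utility}

\subsection{The cycles that occur}
Let $u(c)=c^\sigma$ and $f(\theta,y,z)=zy^{\omega_\theta}$ with $0<\sigma<1$ and $0<\omega_0<\omega_1<1$. We fix $\beta$ and $\sigma$, and let the lowest shock $\zeta$ range over $(0,\infty)$. For $\omega\in(0,1)$ define $\chi>0$ and $\lambda\in(0,1)$ by
\begin{equation}\label{lambda}
\chi:=\frac{(1-\omega)(1-\beta\omega)}{(1-\sigma)\beta\omega},\qquad\lambda+\frac1{\beta\lambda}=1+\frac1\beta+\chi.
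\end{equation}
For $n\ge2$ put
$$\Lambda_n:=\beta\lambda^{3-n}\frac{[n]_\lambda}{[n]_{\beta\lambda}}.$$
The ratio $[n]_\lambda/[n]_{\beta\lambda}$ increases with $n$, because $\lambda^k/(\beta\lambda)^k$ increases with $k$. So $\Lambda_n$ increases strictly to infinity. Also $\Lambda_3<1$, since $[3]_{\beta\lambda}-\beta[3]_\lambda=(1-\beta)(1-\beta\lambda^2)$. Hence
$$N:=\max\{n:\Lambda_n<1\}$$
is finite and at least $3$. Let $\mathcal F_N$ be the set of fractions in $(0,1)$ with denominator at most $N$.

\begin{thm}\label{CD}
\begin{itemize}
\item[(a)] For all $\omega_0<\omega_1$, the frequency $r^*$ is continuous in $\zeta$. It equals $1$ for $\zeta\le1/(\beta\omega_1)$ and $0$ for $\zeta\ge1/(\beta\omega_0)$. Only finitely many periodic words occur as $\zeta$ varies, and the set of $\zeta$ for which the random case holds is open and non-empty.
\item[(b)] Let $\omega_0<\omega_1$ be sufficiently close to $\omega$. Then each element of $\mathcal F_N$ is the value of $r^*$ on an interval of positive length, and the periodic case holds whenever $r^*\in\mathcal F_N$. If $\Lambda_{N+1}\ne1$, the periodic case holds for no other $\zeta$.
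\item[(c)] $N=3$ if and only if $(1+\chi)\beta^2+2\beta\ge1$. If $\beta\ge\sqrt2-1$, then $N=3$ and $\Lambda_4>1$ for all $\sigma$ and $\omega$. The cycles in (b) are then, up to rotation, exactly $10$, $100$ and $110$.
\item[(d)] If $q\ge2$ and $P_q(\beta)<1$, then every reduced fraction in $(0,1)$ with denominator $q$ is the frequency of a periodic case, in models with $R$ arbitrarily close to one.
\end{itemize}
\end{thm}

Part (d) shows that Theorem \ref{discount} is sharp as $R\to1$. The main step of the proof is a linearization along closed paths.

\begin{lem}\label{linear}
Fix a Farey pair $(A,B)$ and let $n=|AB|$. Consider a sequence of parameters $(\omega_0,\omega_1,\zeta)$ with $\omega_0,\omega_1\to\omega$, for each of which $(A,B)$ is the terminal pair.
\begin{enumerate}[(i)]
\item If the periodic case holds along the sequence, then $\Lambda_n\le1$.
\item If $s,t\in\bar H$ along the sequence, then $\Lambda_n\ge1$.
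\end{enumerate}
\end{lem}

\begin{proof}
We choose states $\ell_k$, indexed by $k\in\mathbb Z/n\mathbb Z$, whose regimes $\theta_0,\dots,\theta_{n-1}$ spell $AB$. In case (i) take the cycle. In case (ii) start at $\ell_0=\ell^-$ and follow $A$, then restart at $\ell_{|A|}=\ell^+$ and follow $B$. Put $\epsilon_k=\ell_{k+1}-F(\ell_k)$. These numbers vanish, except that in case (ii)
\begin{equation}\label{signs}
\epsilon_{|A|-1}=\ell^+-s\ge0,\qquad\epsilon_{-1}=\ell^--t\le0.
\end{equation}
Let $x_k$ and $y_k$ be the income and the investment at $\ell_k$. In both cases $x_{k+1}=\zeta y_k^{\omega_{\theta_k}}$, because $X$ is constant on $\bar H$. The definition of $F$ reads
\begin{equation}\label{exact}
\ell_{k+1}-\ell_k=\ln(\beta\zeta\omega_0)+\delta\theta_k-(1-\omega_{\theta_k})\ln y_k+\epsilon_k,
\end{equation}
where $\delta=\ln(\omega_1/\omega_0)\to0$.

As we are not in the permanent case, Lemma \ref{F}(iii) gives $\beta\zeta\omega_0<1<\beta\zeta\omega_1$. So $|\ln(\beta\zeta\omega_0)|<\delta$ and $\zeta\to1/(\beta\omega)$. All the points $\ell_k$ and $F(\ell_k)$ lie in the interval \eqref{range}, whose length is at most $\delta$. Hence $\ln y_k=O(\delta)$ by \eqref{exact}. Passing to a subsequence, we may assume that
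$$\delta^{-1}\ln y_k\to\eta_k,\qquad\delta^{-1}\epsilon_k\to e_k,\qquad\delta^{-1}\ln(\beta\zeta\omega_0)\to\kappa.$$
Then
\begin{equation}\label{expand}
x_k=\zeta+\frac\delta\beta\eta_{k-1}+o(\delta),\qquad x_k-y_k=\zeta-1+\delta\Big(\frac{\eta_{k-1}}\beta-\eta_k\Big)+o(\delta).
\end{equation}
We have $\ell_k=(1-\sigma)\ln(x_k-y_k)-\ln\sigma$ and $(1-\sigma)/(\zeta-1)\to(1-\omega)/\chi$. Dividing \eqref{exact} by $\delta$ and taking the limit, we obtain
$$\frac{1-\omega}\chi\Big[\Big(1+\frac1\beta+\chi\Big)\eta_k-\frac{\eta_{k-1}}\beta-\eta_{k+1}\Big]=\kappa+\theta_k+e_k.$$
By Lemma \ref{green}, $\eta_k=b\sum_jG(k-j)(\kappa+\theta_j+e_j)$ for some $b>0$. Since $AB=10C$ and $BA=01C$, the difference $\theta_{j+|A|}-\theta_j$ is $-1$ for $j=0$, is $1$ for $j=1$, and vanishes otherwise. Consequently
\begin{equation}\label{key}
\frac{\eta_{|A|-1}-\eta_{-1}}b=\frac{\lambda^{n-2}}{[n]_\lambda}(1-\Lambda_n)+e_{|A|-1}\big(G(0)-G(-|A|)\big)-e_{-1}\big(G(0)-G(|A|)\big),
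\end{equation}
where the first term on the right is $G(-2)-G(-1)$.

In case (i) we have $x_0\le x^*\le x_{|A|}$, so the left side is non-negative by \eqref{expand}. As all $e_k$ vanish, $\Lambda_n\le1$. In case (ii) we have $x_0=x_{|A|}=x^*$, so the left side is zero. The last two terms of \eqref{key} are non-negative by \eqref{signs}, because $G$ is maximal at $0$. Hence $\Lambda_n\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{CD}]
{\bf Part (a).} Locally in $\zeta$ we can use the same $\underline x$ and $\bar x$, and hence the same set $K$, which carries $\pi$. The contraction $L_\infty$ depends continuously on $\zeta$, and so does its fixed point. By uniqueness of the maximizer, $\phi_\theta$ and $V_\theta'$ are jointly continuous in $(x,\zeta)$. The point $x^*$ is continuous in $\zeta$, being the only sign change of $V_1-V_0$. Thus $\ell^\pm$, $X$, $F$ and $Q_\infty$ are jointly continuous in the state and in $\zeta$. It follows that a weak limit of stationary distributions is stationary. By uniqueness, $\pi$ and $r^*$ are continuous in $\zeta$.

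If $\beta\zeta\omega_1\le1$, then $F(\ell^-)\le\ell^-$ by Lemma \ref{F}(iii), and regime $1$ is permanent. Similarly regime $0$ is permanent if $\beta\zeta\omega_0\ge1$. Theorem \ref{discount} bounds the periods independently of $\zeta$.

The random case fails exactly when $Q_\infty$ has a closed path, all of whose transitions have probability one. Such a path lies in $K$ and can be taken of bounded length, so this is a closed condition on $\zeta$. Finally, $r^*$ takes irrational values by continuity, and these can arise only in the random case.

\medskip\noindent{\bf Part (b).} There are finitely many Farey pairs with $|AB|\le N$. By Lemma \ref{linear}(ii), if $\omega_0$ and $\omega_1$ are close enough to $\omega$, then for every $\zeta$
\begin{equation}\label{none}
\text{no terminal pair with }|AB|\le N\text{ has }s,t\in\bar H.
\end{equation}
Let $r^*\in\mathcal F_N$. In the random case we would have $r(B)<r^*<r(A)$, so $|AB|\le N$ by Lemma \ref{farey}. This contradicts \eqref{none}, and therefore the periodic case holds. Conversely, suppose that $\Lambda_{N+1}\ne1$, so that $\Lambda_n>1$ for all $n>N$. The periods are uniformly bounded for exponents near $\omega$, by Theorem \ref{discount}. Lemma \ref{linear}(i) then excludes each of the finitely many remaining pairs with $|AB|>N$, once the exponents are close enough.

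It remains to find the intervals. Let $r\in\mathcal F_N$, let $\zeta_0$ be any point with $r^*(\zeta_0)=r$, and let $(A,B)$ be the terminal pair at $\zeta_0$. The maps $F_A:J_1\to J_0$ and $F_B:J_0\to J_1$ are injective, so $s=\ell^+$ if and only if $t=\ell^-$. By \eqref{none} we must have $s>\ell^+$ and $t<\ell^-$. The same strict inequalities then hold for all earlier pairs of the induction. Every test on the way to $(A,B)$ is thus a strict inequality. By continuity, for all $\zeta$ near $\zeta_0$ the induction reaches $(A,B)$, and this pair is wide.

By the strict form of Lemma \ref{step}(i), one of the inequalities \eqref{trap} is strict at $\zeta_0$, and hence near $\zeta_0$. So one of the two moves from $(A,B)$ is unavailable throughout a neighbourhood of $\zeta_0$. The move to $(AB,B)$ forces $r^*\le r$, the move to $(A,BA)$ forces $r^*\ge r$, and stopping gives $r^*=r$. Therefore $r^*-r$ does not take both signs near $\zeta_0$. It follows that the non-empty sets $\{r^*>r\}$ and $\{r^*<r\}$ have disjoint closures in $(0,\infty)$. By connectedness these closures miss a non-empty open set, on which $r^*=r$.

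\medskip\noindent{\bf Part (c).} Expanding and using \eqref{lambda}, we get
\begin{align*}
\beta[4]_\lambda-\lambda[4]_{\beta\lambda}&=(1-\beta\lambda^2)(\beta+\beta^2\lambda^2+\beta\lambda-\lambda)\\
&=\lambda(1-\beta\lambda^2)\big((1+\chi)\beta^2+2\beta-1\big).
\end{align*}
The left side has the sign of $\Lambda_4-1$. As $\chi>0$, it is positive when $\beta\ge\sqrt2-1$. The Farey pairs with $|AB|\le3$ are $(1,0)$, $(10,0)$ and $(1,01)$.

\medskip\noindent{\bf Part (d).} As $\omega\to1$ we have $\chi\to0$, $\lambda\to1$ and $\Lambda_q\to q\beta/[q]_\beta$. Since
$$[q]_\beta-q\beta=(1-\beta)\big(1-P_q(\beta)\big)>0,$$
we can choose $\omega$ with $N\ge q$. Now apply (b), and recall that $R\le(\omega_1/\omega_0)^{\sigma/(1-\sigma)}$.
\end{proof}

\subsection{Interpretation}
Suppose that $\beta\ge\sqrt2-1$ and that the exponents are close. When $\zeta$ is small, the agent fears that regime $1$ will last for ever, and when $\zeta$ is large the same is true of regime $0$. In between, the feared sequence locks onto each of the cycles $110$, $10$ and $100$ on an interval of values of $\zeta$. Every other frequency in $(0,1)$ is also attained, but only by tossing a coin whenever a block brings income back to $x^*$.

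Theorem \ref{discount} does not need nearby exponents. The numerical example of \cite{grs} has $\beta=0.9$, $\sigma=1/2$ and exponents $0.3$, $0.5$ and $0.9$. Keep any two of them, and replace the lognormal shock by one satisfying (D). Then $R\le\omega_1/\omega_0$, while $P_4(0.9)=2.61$ and $P_5(0.9)=5.049$. So the base period is at most $3$ for the pairs $(0.3,0.5)$ and $(0.5,0.9)$, and at most $4$ for the pair $(0.3,0.9)$.

\section{Conclusion}

\noindent The cycles found here depend on the timing adopted in \cite{grs}. Suppose instead that the regime is revealed only after investment, as in a variant suggested in the conclusion of that paper. Then the analogue of \eqref{maxmin} is the Bellman equation of a deterministic growth model with production function $\min(f_0,f_1)$, whose optimal income paths are monotone.

Several questions remain. Our classification is exact at $\gamma=\infty$, and for finite $\gamma$ we have proved convergence without a rate. We do not know whether $r^*$ is monotone in $\zeta$. Shocks whose support reaches zero, such as the lognormal, are excluded by (D) and would need a different scaling. With three or more regimes there may be several thresholds, and the induction of Section 4 does not apply as it stands.

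\appendix
\section{}

\noindent The first lemma collects classical facts; see \cite[Section 2.2]{lo}. We include the short proof.

\begin{lem}\label{farey}
Let $(A,B)$ be a Farey pair. Then $AB=10C$ and $BA=01C$ for some possibly empty word $C$, and $r(A)-r(B)=1/(|A||B|)$. The number $r(AB)$ lies strictly between $r(B)$ and $r(A)$, and every fraction in that open interval has denominator at least $|AB|$. Distinct Farey pairs have distinct values of $r(AB)$.
\end{lem}

\begin{proof}
The first two claims hold for $(1,0)$. The two moves replace $C$ by $CB$ and by $CA$, respectively. Both preserve the determinant $|A|_1|B|-|B|_1|A|=1$, where $|A|_1$ is the number of ones in $A$. The number $r(AB)$ is the mediant of $r(A)$ and $r(B)$. If $r(B)<i/j<r(A)$, then
$$\frac1{|A||B|}=\Big(r(A)-\frac ij\Big)+\Big(\frac ij-r(B)\Big)\ge\frac1{j|A|}+\frac1{j|B|},$$
so $j\ge|A|+|B|$. Finally, the two moves split the interval $(r(B),r(A))$ at $r(AB)$, which gives the last claim.
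\end{proof}

\begin{lem}\label{green}
Let $n\ge2$, let $\chi$ and $\lambda$ be as in \eqref{lambda}, and put $\mu=\beta\lambda$. The formula
$$G(k)=\frac{\lambda^k}{1-\lambda^n}+\frac{\mu^{n-k}}{1-\mu^n},\qquad0\le k\le n,$$
defines a function on $\mathbb Z/n\mathbb Z$ which is maximal at $0$, and $G(-2)-G(-1)=\lambda^{n-2}(1-\Lambda_n)/[n]_\lambda$. The operator
$$(\mathcal D\eta)_k=\Big(1+\frac1\beta+\chi\Big)\eta_k-\frac{\eta_{k-1}}\beta-\eta_{k+1}$$
on functions on $\mathbb Z/n\mathbb Z$ is invertible, and its inverse is convolution with a positive multiple of $G$.
\end{lem}

\begin{proof}
The formula gives $G(0)=G(n)$ and is convex in $k$, so the maximum is at $0$. Also
$$G(n-2)-G(n-1)=\frac{\lambda^{n-2}}{[n]_\lambda}-\frac\mu{[n]_\mu},$$
which is the stated identity. The operator $\mathcal D$ is strictly diagonally dominant, hence invertible, and it commutes with shifts. By \eqref{lambda} its characteristic roots are $\lambda$ and $1/\mu$, so $(\mathcal DG)_k=0$ for $1\le k\le n-1$. Finally $(\mathcal DG)_0\ge\chi G(0)>0$, since $G$ is maximal at $0$.
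\end{proof}

\end{document}
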